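# A SHORT PROOF OF ASYMPTOTIC NORMALITY OF KERNEL ESTIMATORS FOR CAUSAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the central limit theorem of Wu (2003) for kernel estimators of causal stationary processes. The hypotheses are a bounded conditional density with summable projections, a bounded kernel with compact support, local moment and continuity conditions on the response, and $b_n\to0$, $nb_n^p\to\infty$. We make explicit two conditions that Wu's proof also uses: regularity of the density at the point of estimation, and a joint condition on the two noise sequences. Neither can be dropped. The proof is one telescoping product, and needs no martingale central limit theorem, law of large numbers or blocking. We also prove Wu's almost sure uniform bound, under its smoothness and moment assumptions, from one elementary exponential inequality.

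*Keywords:* Kernel estimation; Causal process; Central limit theorem; Conditional characteristic function; Uniform convergence.

## 1 Introduction

Let $\varepsilon_t$, $t\in\mathbb Z$, be iid, write $\mathbf X_t=(\ldots,\varepsilon_{t-1},\varepsilon_t)$, and let $X_t=F(\mathbf X_t)$ for a measurable real function $F$. Fix $p\ge1$. We wish to estimate the density $f$ of $U_t=(X_{t-1},\ldots,X_{t-p})$ and the regression function $g(\mathbf y)=\mathbb EG(\mathbf y,\theta_0)$ in the model

$$Y_t=G(U_t,\theta_t),$$

where the errors $\theta_t$ are iid. For a product kernel $K$ and a bandwidth $b=b_n$, put $K_t(\mathbf y)=K((\mathbf y-U_t)/b)$ and

$$f_n(\mathbf y)=\frac1{nb^p}\sum_{t=1}^nK_t(\mathbf y),\qquad S_n(G;\mathbf y)=\frac1{nb^p}\sum_{t=1}^nY_tK_t(\mathbf y).$$

The Nadaraya–Watson estimator is $g_n=S_n(G;\cdot)/f_n$. The bandwidths satisfy

$$b_n\to0,\qquad nb_n^p\to\infty. \tag{1}$$

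Asymptotic normality under strong mixing goes back to Robinson (1983). Wu and Mielniczuk (2002) treated linear processes by martingale approximation, and Wu (2003, Theorem 1) extended the method to the present model. The latter proof applies the martingale central limit theorem. To do so it establishes a weak law for triangular arrays, estimates the one-step conditional means, obtains the limiting conditional variance from the ergodic theorem, and splits a remainder into residue classes. Wu, Huang and Huang (2010) continue the martingale approach; we cite that paper from memory.

Other proofs work under different dependence conditions. Wang and Woodroofe (2012) approximate by $m$-dependent variables with $m\to\infty$, and El Machkouri (2011) combines such an approximation with Lindeberg's method. Bardet, Doukhan, Lang and Ragache (2008) telescope characteristic functions. Their kernel application requires a Lipschitz kernel and polynomial decay of weak dependence coefficients.

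Our proof divides the exponential of each summand by an approximation to its conditional characteristic function, given the past at lag $p+1$. Two observations then suffice. First, nearby summands are rarely both nonzero, so the product of these ratios has mean close to one. Second, the logarithm of the divisor is linear in the conditional density. One variance bound therefore replaces the separate analyses of conditional means and conditional variances. Of Wu's four lemmas for this theorem, only that variance bound remains, and we prove it below.

Dividing by conditional characteristic functions is a classical device; see Jakubowski (1986) and Jacod and Shiryaev (2003, Chapter VIII). Our treatment of nearby pairs resembles that in Poisson approximation (Arratia, Goldstein and Gordon, 1989). The contribution here is to combine these ideas at lag $p+1$, so that no martingale has to be constructed for the central limit theorem. That theorem is the subject of our claim of simplification. The uniform bound is included so that both main results of Wu (2003) are covered.

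Section 2 states the results, Section 3 gives two examples, and Section 4 proves the theorems.

## 2 Main Results

The kernel is a probability density on $\mathbb R$, bounded by $K_0$ and vanishing outside $[-M,M]$. Set $\kappa=\int_{\mathbb R}K^2$ and $K(\mathbf u)=\prod_{k=1}^pK(u_k)$. Write $\|\cdot\|$ for the $L^2(\mathbb P)$ norm and $\mathcal P_k=\mathbb E(\cdot|\mathbf X_k)-\mathbb E(\cdot|\mathbf X_{k-1})$.

Let $f(\cdot|\mathbf X_{t-p-1})$ be the conditional density of $U_t$ given $\mathbf X_{t-p-1}$, so that $f(\mathbf y)=\mathbb Ef(\mathbf y|\mathbf X_0)$. We assume that, for a constant $f_*$,

$$\sup_{\mathbf y}f(\mathbf y|\mathbf X_0)\le f_*\quad\text{almost surely}. \tag{2}$$

Let $\mathcal F_t=\sigma(\varepsilon_s,\theta_s:s\le t)$. The regression model is understood as follows.

**(M)** Given $\mathcal F_{t-p-1}$, the variables $U_t$ and $\theta_t$ are independent, $U_t$ has density $f(\cdot|\mathbf X_{t-p-1})$, and $\theta_t$ has the law of $\theta_0$.

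This holds whenever the pairs $(\varepsilon_t,\theta_t)$ are iid. In particular it allows $\theta_t=\varepsilon_t$.

### 2.1 Asymptotic normality

Fix $\mathbf x=(x_{-1},\ldots,x_{-p})$.

**Condition 1.** *The function $V_2(\mathbf y)=\mathbb EG^2(\mathbf y,\theta_0)$ is continuous at $\mathbf x$, and for some $\delta>0$ the function $\mathbb E|G(\mathbf y,\theta_0)|^{2+\delta}$ is bounded near $\mathbf x$.*

**Theorem 1.** *Assume (M), Condition 1, (1), (2) and*

$$\Theta:=\sup_{\mathbf y}\sum_{j=1}^\infty\|\mathcal P_0f(\mathbf y|\mathbf X_j)\|<\infty. \tag{3}$$

*Put*

$$\Xi_n=\sqrt{nb_n^p}\,\{S_n(G;\mathbf x)-\mathbb ES_n(G;\mathbf x)\},\qquad \sigma_n^2=V_2(\mathbf x)\int K^2(\mathbf u)f(\mathbf x-b_n\mathbf u)\,d\mathbf u .$$

*Then $\mathbb Ee^{i\lambda\Xi_n}-e^{-\lambda^2\sigma_n^2/2}\to0$ for every real $\lambda$. Consequently,*

$$\Xi_n\Rightarrow N[0,\,V_2(\mathbf x)f(\mathbf x)\kappa^p] \tag{4}$$

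*if and only if $\sigma_n^2\to V_2(\mathbf x)f(\mathbf x)\kappa^p$. In particular, (4) holds at every Lebesgue point of $f$, and so at every continuity point.*

**Remark 1.** Wu's statement mentions no regularity of $f$. His Lemma 4, however, assumes that $f(\cdot|\mathbf X_0)$ is continuous at $\mathbf x$, which by (2) makes $f$ continuous there. Some condition is needed. For iid uniform variables on $[0,1]$, with $p=1$, $G\equiv1$, $K$ symmetric and $f(0)=1$, the limiting variance at $0$ is $\kappa/2$. Theorem 1 gives (4) in exactly the cases where it is true.

**Remark 2.** Wu states only that the $\theta_t$ are iid and that $\theta_t$ is independent of $\mathbf X_{t-1}$. The conditional moments in his Lemma 4 are computed using (M), and the weaker wording does not suffice. Take $p=1$, $X_t=\varepsilon_t$ standard normal, $G(y,\theta)=\theta$ and $\theta_t=\xi\,\mathrm{sgn}(\varepsilon_{t-1})$, where $\xi$ is one independent fair sign. The weaker wording is satisfied. But for small $b$ we have $S_n(G;1)=\xi f_n(1)$, which has mean zero, and $\Xi_n$ is not tight.

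The choice $G\equiv1$ gives the limit law of $f_n(\mathbf x)$. The regression estimator is handled by the same deduction as in Wu (2003).

**Corollary 1.** *Under the assumptions of Theorem 1, let $\mathbf x$ be a Lebesgue point of $f$ with $f(\mathbf x)>0$, and let $g$ be continuous at $\mathbf x$. With $r_n=\mathbb ES_n(G;\mathbf x)/\mathbb Ef_n(\mathbf x)$,*

$$\sqrt{nb_n^p}\,\{g_n(\mathbf x)-r_n\}\Rightarrow N\big[0,\,\{V_2(\mathbf x)-g^2(\mathbf x)\}\kappa^p/f(\mathbf x)\big].$$

*Proof.* The number $r_n$ is an average of $g$ over a shrinking cube, so $r_n\to g(\mathbf x)$. Let $\tilde G=G-g(\mathbf x)$. At the point $\mathbf x$,

$$f_n\,(g_n-r_n)=\{S_n(\tilde G)-\mathbb ES_n(\tilde G)\}+(g-r_n)(f_n-\mathbb Ef_n).$$

Apply Theorem 1 to $\tilde G$ and to the constant $1$, and use Slutsky's theorem. ◇

### 2.2 A uniform bound

For $\alpha\in\{0,1\}^p$, let $f^{(\alpha)}(\mathbf u|\mathbf X_j)$ be the mixed partial derivative in $\mathbf u$, which is assumed to exist in the weak sense. Define

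$$\Delta_j=\sum_{\alpha\in\{0,1\}^p}\int\|\mathcal P_0f^{(\alpha)}(\mathbf u|\mathbf X_j)\|^2\,d\mathbf u.$$

**Theorem 2.** *Assume (1), (2) and $\sum_{j\ge0}\sqrt{\Delta_j}<\infty$. Let $K$ be Hölder continuous of order $\eta>0$, and let $\mathbb E|X_1|^\gamma<\infty$ for some $\gamma>0$. Then, almost surely,*

$$\sqrt{nb_n^p}\,\sup_{\mathbf y}|f_n(\mathbf y)-\mathbb Ef_n(\mathbf y)|=O\Big(\sqrt{\log n}+\frac{\log n}{\sqrt{nb_n^p}}\Big).$$

The right side is always $O(\log n)$, and it is $O(\sqrt{\log n})$ when $\log n=O(nb_n^p)$. This contains both assertions of Wu (2003, Theorem 2). There one term is estimated only in mean square; our proof controls it almost surely.

## 3 Applications

The following checks are special cases of those in Wu (2003, Section 3). Let $p=1$ and $X_{t+1}=L_t+\varepsilon_{t+1}$, where $L_t$ is a fixed function of $\mathbf X_t$. Suppose that $\varepsilon_0$ has mean zero, finite variance and a Lipschitz density $f_\varepsilon$. Then $f(y|\mathbf X_t)=f_\varepsilon(y-L_t)$, so (2) holds and $f$ is continuous.

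Obtain $L_t^*$ from $L_t$ by replacing $\varepsilon_0$ with an independent copy $\varepsilon_0'$. Since $\mathcal P_0h(L_t)=\mathbb E\{h(L_t)-h(L_t^*)|\mathbf X_0\}$, condition (3) follows from

$$\sum_{t\ge0}\|L_t-L_t^*\|<\infty. \tag{5}$$

If also $f_\varepsilon,f_\varepsilon',f_\varepsilon''\in L^2$, then (5) gives $\sum\sqrt{\Delta_t}<\infty$, because $\int|h(y+s)-h(y)|^2dy\le s^2\int|h'|^2$.

### 3.1 Nonlinear time series

Let $L_t=m(X_t)$, where $m$ has Lipschitz constant $\rho<1$. Then $|L_t-L_t^*|\le\rho^{t+1}|\varepsilon_0-\varepsilon_0'|$, and (5) holds. If $\mathbb E|\varepsilon_0|^{2+\delta}<\infty$, Corollary 1 applies to the estimation of $m$ wherever $f>0$, with $\theta_t=\varepsilon_t$ and $G(y,\theta)=m(y)+\theta$.

### 3.2 Linear processes

Let $L_t=\sum_{j\ge1}c_j\varepsilon_{t+1-j}$. Then $L_t-L_t^*=c_{t+1}(\varepsilon_0-\varepsilon_0')$, so (5) holds when $\sum|c_j|<\infty$.

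## 4 Proofs

Throughout, $n$ is large. The letter $C$ denotes nonrandom constants that do not depend on $n$ or on the time indices.

The first lemma is the standard projection bound (Hannan, 1973; Wu, 2003, Lemma 3(a)).

**Lemma 1.** *Let $H_n(\mathbf y)=\sum_{t=1}^n\{f(\mathbf y|\mathbf X_{t-p-1})-f(\mathbf y)\}$. Under (2) and (3), $\|H_n(\mathbf y)\|\le(f_*+\Theta)\sqrt n$ for all $\mathbf y$.*

*Proof.* By backward martingale convergence and Kolmogorov's zero–one law,

$$f(\mathbf y|\mathbf X_s)-f(\mathbf y)=\sum_{j\ge0}\mathcal P_{s-j}f(\mathbf y|\mathbf X_s)\quad\text{in }L^2.$$

For fixed $j$, the terms with different $s$ are orthogonal and have equal norms. Hence $\|H_n(\mathbf y)\|\le\sqrt n\sum_{j\ge0}\|\mathcal P_0f(\mathbf y|\mathbf X_j)\|$. The term $j=0$ is at most $f_*$. ◇

**Proof of Theorem 1.** We may assume $\delta\le1$. Fix $\lambda$ and put

$$Z_t=\frac{\lambda\,Y_tK_t(\mathbf x)}{\sqrt{nb^p}},\qquad \mathbb E_t=\mathbb E(\cdot|\mathcal F_{t-p-1}),\qquad a=\sqrt{b^p/n}.$$

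Thus $\lambda\Xi_n=\sum_{t=1}^n(Z_t-\mathbb EZ_t)$. By (M) and a change of variables, for $h$ nonnegative or bounded,

$$\mathbb E_th(Z_t)=b^p\int\mathbb Eh\Big(\frac{\lambda\,G(\mathbf x-b\mathbf u,\theta_0)K(\mathbf u)}{\sqrt{nb^p}}\Big)\,f(\mathbf x-b\mathbf u|\mathbf X_{t-p-1})\,d\mathbf u. \tag{6}$$

In particular the $Z_t$ are identically distributed. By (2) and Condition 1,

$$\mathbb E_t|Z_t|\le Ca,\qquad \mathbb E_tZ_t^2\le C/n,\qquad n\,\mathbb E|Z_1|^{2+\delta}\le C(nb^p)^{-\delta/2}. \tag{7}$$

Define

$$\phi_t=\mathbb E_t(e^{iZ_t}-1),\qquad d_t=e^{iZ_t-\phi_t}-1,\qquad W_t=\prod_{s=1}^t(1+d_s),\qquad \Phi=\sum_{t=1}^n\phi_t,$$

with $W_t=1$ for $t\le0$. Then

$$\exp\Big(i\sum_{t=1}^nZ_t\Big)=W_ne^{\Phi}. \tag{8}$$

By (7), $|\phi_t|\le Ca$ and $-C/n\le\operatorname{Re}\phi_t\le0$. It follows that, for $1\le t\le n$,

$$|W_t|\le C,\qquad |d_t|\le C(|Z_t|+a),\qquad |\mathbb E_td_t|=|e^{-\phi_t}(1+\phi_t)-1|\le Ca^2. \tag{9}$$

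*Step 1: $\mathbb EW_n\to1$.* Use $W_t-W_{t-1}=W_{t-1}d_t$ twice to get

$$W_n-1=\sum_{t=1}^nW_{t-p-1}d_t+\sum_{\substack{1\le s<t\le n\\ t-s\le p}}W_{s-1}d_sd_t. \tag{10}$$

Since $W_{t-p-1}$ is $\mathcal F_{t-p-1}$-measurable, (9) bounds the mean of the first sum by $Cna^2=Cb^p$.

For the second sum, note that $Z_s$ vanishes outside the event

$$A_s=\{|X_{s-p}-x_{-p}|\le Mb\},$$

which belongs to $\mathcal F_{t-p-1}$ when $s<t$. Its probability $\pi_n$ tends to zero, because $X_0$ has a density. By the Cauchy–Schwarz inequality and (7),

$$\mathbb E|Z_sZ_t|\le\|Z_s\|\,\{\mathbb E(\mathbf 1_{A_s}\mathbb E_tZ_t^2)\}^{1/2}\le C\sqrt{\pi_n}/n.$$

So (7) and (9) give $\mathbb E|d_sd_t|\le C(\sqrt{\pi_n}+b^p)/n$. The second sum in (10) has at most $pn$ terms. Therefore

$$|\mathbb EW_n-1|\le C(\sqrt{\pi_n}+b^p)\to0.$$

*Step 2: $\Phi$ is nearly constant.* Apply (6) with $h(z)=e^{iz}-1$. Since $|h(z)|\le|z|$, the inner expectation has modulus at most $CK(\mathbf u)/\sqrt{nb^p}$. It is nonrandom and does not depend on $t$. Summing over $t$ and using Lemma 1,

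$$\mathbb E|\Phi-\mathbb E\Phi|\le Ca\int K(\mathbf u)\,\|H_n(\mathbf x-b\mathbf u)\|\,d\mathbf u\le Cb^{p/2}\to0.$$

*Step 3: conclusion.* On the half-plane $\operatorname{Re}z\le0$, the exponential is bounded by one and is 1-Lipschitz. Hence (8), (9) and the first two steps give

$$\Big|\mathbb E\exp\Big(i\sum_{t=1}^nZ_t\Big)-e^{\mathbb E\Phi}\Big|\le C\,\mathbb E|\Phi-\mathbb E\Phi|+|\mathbb EW_n-1|\to0.$$

Multiplying by $e^{-in\mathbb EZ_1}$, we obtain

$$\mathbb Ee^{i\lambda\Xi_n}=\exp\{n\,\mathbb E(e^{iZ_1}-1-iZ_1)\}+o(1).$$

Since $|e^{iz}-1-iz+z^2/2|\le|z|^{2+\delta}$, (7) and (1) show that the exponent is $-n\mathbb EZ_1^2/2+o(1)$. Finally, by (6), (2) and the continuity of $V_2$,

$$n\,\mathbb EZ_1^2=\lambda^2\int K^2(\mathbf u)V_2(\mathbf x-b\mathbf u)f(\mathbf x-b\mathbf u)\,d\mathbf u=\lambda^2\sigma_n^2+o(1).$$

This proves the first assertion, and the equivalence follows from Lévy's continuity theorem. At a Lebesgue point, $\int K^2(\mathbf u)f(\mathbf x-b\mathbf u)\,d\mathbf u\to f(\mathbf x)\kappa^p$, because $K$ is bounded with compact support. ◇

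The rest of the section concerns Theorem 2 only. The next lemma is a weighted version, with a cruder constant, of Bercu and Touati (2008, Lemma B.1).

**Lemma 2.** *For each $j$ in a countable set, let $N_j=\sum_ke_{j,k}$ be a finite sum of square integrable martingale differences for some filtration $(\mathcal G_{j,k})_k$. Put*

$$Q_j=\sum_k\{e_{j,k}^2+\mathbb E(e_{j,k}^2|\mathcal G_{j,k-1})\}.$$

*Let $w_j>0$ sum to one. Suppose that, almost surely, $T=\sum N_j$ converges absolutely and $Q=\sum Q_j/w_j$ is finite. Then, for $\lambda,s>0$,*

$$\mathbb P(|T|>\lambda Q+s/\lambda)\le2e^{-s}.$$

*Proof.* For real $z$ we have $e^{z-z^2}\le1+z+z^2$. Indeed, $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, and otherwise the left side is below $3/4$, the minimum of the right side. Successive conditioning and $1+v\le e^v$ now give $\mathbb E\exp(\tau N_j-\tau^2Q_j)\le1$ for all real $\tau$. By convexity,

$$\mathbb E\exp(\pm\lambda T-\lambda^2Q)\le\sum_jw_j\,\mathbb E\exp\Big(\pm\frac{\lambda}{w_j}N_j-\frac{\lambda^2}{w_j^2}Q_j\Big)\le1.$$

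Markov's inequality completes the proof. ◇

**Proof of Theorem 2.** Let $T_n(\mathbf y)=\sum_{t=1}^n\{K_t(\mathbf y)-\mathbb EK_t(\mathbf y)\}$. We must show that, almost surely,

$$\sup_{\mathbf y}|T_n(\mathbf y)|=O\big(\sqrt{nb^p\log n}+\log n\big). \tag{11}$$

*Step 1: reduction to a grid.* This step is standard. Put $\ell_n=n^{3/\gamma}$, so that $\mathbb P(|U_1|_\infty>\ell_n)\le Cn^{-3}$. By the Borel–Cantelli lemma, almost surely $\max_{1\le t\le n}|U_t|_\infty\le\ell_n$ for all large $n$. For $|\mathbf y|_\infty>\ell_n+M$ we then have $|T_n(\mathbf y)|=n\mathbb EK_1(\mathbf y)\le Cn^{-2}$.

Since $b\ge1/n$, Hölder continuity gives $|T_n(\mathbf y)-T_n(\mathbf y')|\le Cn(n|\mathbf y-\mathbf y'|)^\eta$. It therefore suffices to prove (11) on a grid of mesh $n^{-1-1/\eta}$ in the cube $|\mathbf y|_\infty\le\ell_n+M$. This grid has at most $n^B$ points, for some constant $B$.

*Step 2: an envelope.* Fourier inversion, the Cauchy–Schwarz inequality with weight $\prod_k(1+\omega_k^2)$, and Plancherel's identity give

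$$\operatorname{ess\,sup}|h|^2\le C\sum_{\alpha\in\{0,1\}^p}\int|h^{(\alpha)}|^2 .$$

Wu (2003) uses the same inequality. It shows that

$$D_{t,j}:=\operatorname*{ess\,sup}_{\mathbf u}|\mathcal P_{t-p-1-j}f(\mathbf u|\mathbf X_{t-p-1})|\quad\text{satisfies}\quad\mathbb ED_{t,j}^2\le C\Delta_j.$$

Here we interchanged derivatives and projections. To justify this, note that $\sum\Delta_j<\infty$ puts the centred derivatives in $L^2(d\mathbf u\times d\mathbb P)$. Hence $\mathbb E|f^{(\alpha)}(\mathbf u|\mathbf X_0)|$ is locally integrable, and Fubini's theorem applies.

*Step 3: the exponential bound.* Fix a grid point $\mathbf y$ and omit it from the notation. Put

$$\bar K_t=\mathbb E(K_t|\mathbf X_{t-p-1})=b^p\int K(\mathbf u)f(\mathbf y-b\mathbf u|\mathbf X_{t-p-1})\,d\mathbf u\le f_*b^p.$$

Expanding $\bar K_t-\mathbb E\bar K_t$ in projections, as in Lemma 1,

$$T_n=\sum_{r=1}^p\ \sum_{\substack{1\le t\le n\\ t\equiv r\ (\mathrm{mod}\ p)}}(K_t-\bar K_t)+\sum_{j\ge0}\ \sum_{t=1}^n\mathcal P_{t-p-1-j}\bar K_t.$$

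Each inner sum is a sum of martingale differences. The series over $j$ converges absolutely almost surely, because $|\mathcal P_{t-p-1-j}\bar K_t|\le b^pD_{t,j}$. We apply Lemma 2 with weight $1/(2p)$ for each of the first $p$ sums. The others receive weights $w_j$ proportional to $\sqrt{\Delta_j}+2^{-j}$, with total $1/2$.

Since $0\le K_t\le K_0^p$, the first $p$ sums contribute to $Q$ at most

$$C\sum_{t=1}^n(K_t+\bar K_t)\le C(|T_n|+nb^p).$$

The others contribute at most $b^{2p}\sum_{t=1}^nR_t$, where

$$R_t=\sum_{j\ge0}w_j^{-1}\{D_{t,j}^2+\mathbb E(D_{t,j}^2|\mathbf X_{t-p-2-j})\}.$$

The sequence $R_t$ is stationary, depends on neither $n$ nor $\mathbf y$, and has mean at most $C\sum\sqrt{\Delta_j}$. By the ergodic theorem, $\sum_{t=1}^nR_t=O(n)$ almost surely. As $b\to0$, there is a nonrandom $C_1$ such that, almost surely for all large $n$,

$$Q\le C_1(|T_n|+nb^p)\quad\text{at every grid point}.$$

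In Lemma 2 take

$$s=(B+2)\log n,\qquad \lambda=\min\Big\{\frac1{2C_1},\sqrt{\frac{\log n}{nb^p}}\Big\}.$$

The exceptional probabilities, summed over the grid, are at most $2n^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $n$ and at every grid point,

$$|T_n|\le\tfrac12|T_n|+C_1\lambda nb^p+(B+2)\lambda^{-1}\log n.$$

Rearranging gives (11). ◇
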